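# Cluster-Robust Inference with Many Controls and No Outcome Model: A Sharp Leverage Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** With few controls, the cluster standard error can be justified by a linear model for the outcome, or by a linear model for the treatment that leaves outcomes unrestricted. We show that two corrections for many controls, the leave-cluster-out crossfit (LCOC) estimator and the Hadamard estimator, lose the second justification. We construct an augmented LCOC estimator that has both, given independent clusters and an invertibility condition on the controls. It is exactly unbiased under the outcome model. Under the treatment model its bias is exactly Neyman's nonnegative term, which vanishes for constant effects. Under moment and cluster size conditions, it gives asymptotically valid OLS and IV confidence sets with proportionally many controls. The invertibility condition holds whenever the largest cluster leverage is bounded by a constant below 1/3. This constant is sharp. There are designs with clusters of size two and leverage exactly 1/3 in which every variance estimator that is uniformly consistent under constant effects gives an oversized test under heterogeneous effects.

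## 1 Introduction

A regression coefficient with a cluster standard error (Liang and Zeger, 1986) can be defended in two ways. The first assumes that the outcome is linear in the treatment and the controls. The second assumes only that treatment is assigned independently across clusters, with a mean that is linear in the controls. The coefficient then estimates a weighted average of treatment effects (Angrist, 1998). With few controls, the usual standard error is asymptotically exact for constant effects and conservative otherwise (Neyman, 1923; Abadie et al., 2020, 2023). For instruments, the same linearity is the "rich covariates" condition of Blandhol et al. (2022). Making it credible often takes many controls.

With many controls the usual standard error is inconsistent. Cattaneo, Jansson and Newey (2018) and D'Adamo (2019) repair it with the Hadamard estimator of Hartley, Rao and Kiefer (1969). Ng (2022) and Anatolyev and Ng (2026) repair it with the LCOC estimator, which builds on Kline, Saggio and Sølvsten (2020) and Jochmans (2022). These papers take the outcome equation to be correct, up to a negligible error. Yet Ng's first application is a linear probability model for a school-randomized experiment, where the assignment is far more credible than the outcome equation.

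Other work covers parts of this problem. Lei and Ding (2021) and Lu, Yang and Wang (2025) leave outcomes unrestricted in completely randomized experiments, where the assignment law is known. Yap (2025) and Kolesár et al. (2026) extend the leave-three-out method of Anatolyev and Sølvsten (2023) to heterogeneous effects, with both reduced forms linear. Boot and Nibbering (2024) treat saturated specifications. Mikusheva, Sølvsten and Jing (2026) and Park and Wager (2026) give conservative jackknife estimators in related settings, but with many controls the jackknife can be too large even for constant effects.

This paper asks when both classical guarantees can be recovered. We give an explicit estimator whose mean is the true variance under the outcome model, and the true variance plus Neyman's term under the treatment model. In the second case, the assignment probabilities and covariances are unknown, and outcomes may be nonlinear, heterogeneous and subject to interference within clusters. The estimator needs a computable condition on the controls, and inference also needs moment and cluster size conditions. To our knowledge, no earlier estimator has both guarantees with proportionally many general controls.

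We then find the leverage at which the problem can become unsolvable. Below one third, our condition holds for every design. At one third, there are designs in which no procedure matches the known-variance test under constant effects and remains valid under heterogeneous effects.

Section 2 shows how the existing corrections fail. Section 3 gives the estimator and the main results. Section 4 reports exact numerical comparisons, Section 5 describes two uses, and Section 6 concludes. All proofs are in the appendix.

## 2 Bias of Existing Standard Errors

### 2.1 OLS and IV Estimators

There are $n$ observations in $G\ge2$ clusters, each of size at most $m$. The outcome, treatment and instrument are $y,x,z\in\mathbb R^n$, with $z=x$ for OLS. The controls form an $n\times k$ matrix $W$. Let $H$ be the projection onto $\operatorname{col}(W)$ and let $M=I-H$.

Subscripts $g,h$ select clusters, so $M_{gh}$ is a block and $M_g$ a block row. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The largest cluster leverage is
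$$\bar h=\max_g\|H_{gg}\|.$$

The estimator is $\hat\beta=z'My/z'Mx$. For a given $\beta$, put
$$e=y-x\beta,\quad \hat e=Me,\quad \hat v=Mz,\quad V=z-\mathrm Ez,\quad S=z'Me,\quad \sigma^2=\operatorname{Var}(S).$$
Then $\hat\beta-\beta=S/z'Mx$, so inference requires an estimate of $\sigma^2$.

All probabilities are conditional on an information set that contains $W$. Given that set, the pairs $(z_g,e_g)$ are independent across clusters. We consider two models, corresponding to the primary and auxiliary equations of Ng (2022).

**Model P.** $z$ is nonrandom and $\mathrm Ee\in\operatorname{col}(W)$.

**Model A.** $\mathrm Ez\in\operatorname{col}(W)$.

Model P conditions on $z$, which is therefore unrestricted. In Model A we may condition on all potential outcomes, which can then have any means and any dependence across clusters. Define
$$\theta_g=\mathrm E[V_g'M_{gg}e_g].$$
In both models $\mathrm ES=\sum_g\theta_g$. In Model P every $\theta_g$ is zero. In Model A the target is a value of $\beta$ with $\mathrm ES=0$, and $\theta_g$ measures how far the effect in cluster $g$ lies from it. With constant effects, $e$ is fixed given the potential outcomes, so every $\theta_g$ is again zero.

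### 2.2 Bias Without the Outcome Model

Let $\mathcal D$ be the space of symmetric block-diagonal matrices with the Frobenius inner product, and let $\operatorname{bd}$ be the orthogonal projection onto it. Define $\mathcal KD=\operatorname{bd}(MDM)$ on $\mathcal D$. With $\beta$ imposed, the Liang–Zeger, jackknife, LCOC and Hadamard estimators are
$$\hat\sigma^2_{\rm LZ}=\sum_g(\hat v_g'\hat e_g)^2,\qquad \hat\sigma^2_{\rm JK}=\sum_g(\hat v_g'M_{gg}^{-1}\hat e_g)^2,$$
$$\hat\sigma^2_{\rm LCOC}=\sum_g(\hat v_g'e_g)(\hat v_g'M_{gg}^{-1}\hat e_g),\qquad \hat\sigma^2_{\rm H}=\big\langle\operatorname{bd}(\hat v\hat v'),\mathcal K^{-1}\operatorname{bd}(\hat e\hat e')\big\rangle.$$
The last two are unbiased in Model P. The following examples satisfy Model A with $z=x$, $\beta=0$ and every $\theta_g=0$.

*Example 1 (nonlinear outcome).* Clusters are singletons. The controls are a constant and $w_i\in\{-1,0,1\}$, with each value equally frequent. Treatment is Bernoulli with mean $1/2+w_i/4$, and $y_i=c+w_i^2$.

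*Example 2 (heterogeneous effects).* Each cluster is a unit observed in two periods. Units form groups of even size $s\ge4$, and the controls are group-by-period dummies, so $\bar h=1/s$. Treatments are independent random signs. Outcomes are $y_{g1}=\tau_gz_{g1}$ and $y_{g2}=-\tau_gz_{g2}$, where the $\tau_g=\pm1$ sum to zero in each group.

**Theorem 2.1.** In Example 1, $\mathrm E\hat\sigma^2_{\rm LCOC}/\sigma^2\to(9-3c)/11$. In Example 2,
$$\frac{\mathrm E\hat\sigma^2_{\rm H}}{\sigma^2}=1-\frac{s}{(s-1)(s-2)}.$$

Thus LCOC can have any limiting bias with only two controls. The Hadamard estimator is symmetric in $z$ and $e$, so it remains unbiased in Model A when $e$ is nonrandom. Under heterogeneity it can miss two thirds of the variance at leverage $1/4$.

## 3 General Framework

**Assumption 1**

> The pairs $(z_g,e_g)$ are independent across clusters and have finite eighth moments, and $\sigma^2>0$.

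Clusters need not be identically distributed, and dependence within a cluster is unrestricted.

**Assumption 2**

> Either Model P holds, or Model A holds and $\mathrm ES=0$.

The researcher does not need to know which.

Let $M^{(g)}$ be the projection onto $\{v:W'v=0,\ v_g=0\}$. This is the residual maker with cluster $g$ deleted. Let $\mathcal D_g\subset\mathcal D$ consist of the matrices whose block $g$ is zero, and let $D_{-g}$ denote $D\in\mathcal D$ with that block set to zero. On $\mathcal D_g$, define
$$\mathcal K_gD=\operatorname{bd}(M^{(g)}DM^{(g)}),\qquad \kappa=\min_g\lambda_{\min}(\mathcal K_g).$$
These operators are self-adjoint, with $\langle D,\mathcal K_gD\rangle=\|M^{(g)}DM^{(g)}\|_F^2$.

**Assumption 3**

> $\kappa$ is bounded away from zero.

This asks that the Hadamard estimator remain well conditioned after any one cluster is deleted. It involves only $W$ and the partition. Cluster fixed effects are removed first, by writing each cluster's data in an orthonormal basis of within-cluster contrasts. This preserves $S$ and Assumptions 1 and 2.

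Define
$$\hat a=\max_g\max(|V_g|,|\hat v_g|),\qquad \hat b=\max_g\max(|e_g|,|\hat e_g|),\qquad A=(\mathrm E\hat a^8\,\mathrm E\hat b^8)^{1/8}.$$

**Assumption 4**

> $m^{3/2}\sqrt G\,A^2/\sigma^2\to0$.

For bounded clusters with $G/\sigma^2=O(1)$, it suffices that the four norms above have a moment of order greater than eight that is bounded on average over $g$. Clusters may also grow. Suppose they have equal size, $n/\sigma^2=O(1)$, and the entries of $V,\hat v,e,\hat e$ are uniformly sub-Gaussian. Then $m^5\log^4n=o(G)$ suffices.

### 3.1 Theoretical Results

Asymptotic normality needs neither model.

**Theorem 3.1.** Under Assumption 1, the Wasserstein distance between $(S-\mathrm ES)/\sigma$ and $\mathcal N(0,1)$ is at most $C\sqrt G A^2/\sigma^2$, where $C$ is an absolute constant.

**Definition 3.2 (Augmented LCOC estimator).** For $\kappa>0$, let
$$B^{(g)}=M^{(g)}\big[\mathcal K_g^{-1}\operatorname{bd}(M)_{-g}\big]M^{(g)},\qquad \hat\Psi^{(g)}=\mathcal K_g^{-1}\operatorname{bd}(M^{(g)}zz'M^{(g)}),$$
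and define
$$\hat\sigma^2=\sum_g(e_g'\hat v_g)\,z'(M-B^{(g)})e+\sum_ge_g'M_g\hat\Psi^{(g)}B^{(g)}e.\tag{1}$$

Replacing $B^{(g)}$ by $M^{(g)}$ and dropping the second sum gives LCOC. The matrix $B^{(g)}$ deletes cluster $g$ while restoring the other diagonal blocks of $M$. The deletion therefore leaves the weights on the other clusters' effects unchanged. The second sum accounts for the covariance between cluster scores that comes from estimating $\mathrm Ez$. Both corrections solve linear systems with condition number at most $1/\kappa$.

**Theorem 3.3 (Exact mean).** Suppose Assumption 1 holds and $\kappa>0$. In Model P, and in Model A whether or not $\mathrm ES=0$,
$$\mathrm E\hat\sigma^2=\sigma^2+\sum_g\theta_g^2.$$

The last term is the one that appears in Neyman's calculation with no controls at all.

**Theorem 3.4 (Consistency and coverage).** Under Assumption 1 and $\kappa>0$,
$$\operatorname{Var}(\hat\sigma^2)\le Cm^3GA^4,$$
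where $C$ depends only on a lower bound for $\kappa$. Under Assumptions 1–4,
$$\hat\sigma^2/\sigma^2=1+\nu+o_p(1),\qquad \nu=\sum_g\theta_g^2/\sigma^2,$$
and, with $q=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1)$,
$$\Pr(S^2\le q^2\hat\sigma^2)=2\Phi\big(q\sqrt{1+\nu}\big)-1+o(1).$$

The values of $\beta$ satisfying the quadratic inequality $S^2\le q^2\hat\sigma^2$ thus form a confidence set with asymptotic coverage at least $1-\alpha$. Coverage is asymptotically exact in Model P, and in Model A with constant effects. No condition on instrument strength is used. With a strong instrument, the usual interval also works.

**Corollary 3.5.** Suppose Assumptions 1–3 hold, $m=O(1)$, $\sigma^2\asymp G$ and $G/z'Mx=O_p(1)$. Suppose $\hat a$, $\hat b$ and $\max_g\max(|x_g|,|(Mx)_g|)$ have $L^8$ norms $o(G^{1/8})$. Compute $\hat\sigma^2$ at $\hat\beta$. Then $\hat\beta\pm q\hat\sigma/|z'Mx|$ has the coverage given in Theorem 3.4.

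### 3.2 The Leverage Threshold

**Theorem 3.6 (Sufficient conditions).**

(i) If $\bar h<1/3$, then $\kappa\ge(1-3\bar h)/(1-\bar h)$.

(ii) If $\kappa_0=\lambda_{\min}(\mathcal K)>0$, then $\sqrt\kappa\ge\sqrt{\kappa_0}-2\kappa_0^{-1/4}\max_{g\ne h}\|H_{gh}\|$.

(iii) Suppose the rows of $W$ are i.i.d. centered Gaussian with nonsingular covariance, $m=O(1)$ and $\limsup k/n<1$. Then $\kappa$ exceeds a positive constant with probability tending to one.

Part (i) adapts the leverage condition of Horn and Horn (1975) to blocks and deletion. Part (iii) shows that many designs with high leverage are covered. As a guarantee over all designs, however, one third cannot be improved by any method.

**Theorem 3.7 (Impossibility at one third).** There is a sequence of designs with $G\to\infty$, clusters of size two, dummy controls and $H_{gg}=I/3$ for every $g$, with the following properties. Take $x=z$ and $\beta=0$.

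(i) There are classes $\mathcal P_0,\mathcal P_1$ of laws in Model A that satisfy Assumptions 1, 2 and, uniformly, Assumption 4. In $\mathcal P_0$ the outcome is nonrandom, so treatment has no effect. If tests $\phi(z,y)\in\{0,1\}$ satisfy
$$\sup_{\mathcal P_0}\Pr\big(\phi\ne1\{|S|>q\sigma\}\big)\to0,$$
then $\liminf\sup_{\mathcal P_1}\Pr(\phi=1)>\alpha$. In particular, every variance estimator that is uniformly ratio-consistent on $\mathcal P_0$ gives an oversized test on $\mathcal P_1$.

(ii) Let $z\in\{0,1\}^n$ and $y\in\{-1,1\}^n$. Suppose a statistic $\tilde\sigma^2$ satisfies $\mathrm E\tilde\sigma^2\ge\sigma^2$ for all laws in Model A with independent clusters, with equality when $y$ is nonrandom. If all $z_i$ and $y_i$ are independent fair coins, then
$$\operatorname{Var}(\tilde\sigma^2/\sigma^2)\ge\tfrac89(1-2/n).$$

In (i), $\mathrm Ez$ ranges over all of $\operatorname{col}(W)$. For procedures that use $z$ only through $Mz$, including all five estimators above, one may take $\mathrm Ez=0$. Part (ii) shows that, even with binary treatment, the exact guarantees of Theorem 3.3 rule out mean square consistency in these designs.

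The Hadamard estimator is uniformly consistent on $\mathcal P_0$, so the obstruction comes from heterogeneity. Yap (2026) studies a related difficulty, in which heterogeneous means are confused with dependence.

## 4 Numerical Results

The table gives the limit of $\mathrm E\hat\sigma^2/\sigma^2$ for each estimator. The limiting rejection rate of a nominal 5% test is in parentheses. The entries are calculated analytically in Appendix A.1. The baseline uses the design of Example 2 with $s=4$, with outcomes that are independent random signs unrelated to treatment.

| | LZ | Jackknife | LCOC | Hadamard | Augmented LCOC |
|---|---|---|---|---|---|
| Baseline | 3/4 (9.0%) | 4/3 (2.4%) | 1 (5%) | 1 (5%) | 1 (5%) |
| Example 1, $c=2$ | 1 (5%) | 1 (5%) | 3/11 (30.6%) | 1 (5%) | 1 (5%) |
| Example 2, $s=4$ | 5/4 (2.8%) | 20/9 (0.3%) | 1 (5%) | 1/3 (25.8%) | 1 (5%) |

LZ, LCOC and Hadamard each over-reject in one row. The jackknife is conservative in two rows, although Neyman's term is zero throughout.

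## 5 Illustrations

### 5.1 Cluster-Randomized Experiments

Suppose school $g$ receives a binary treatment $d_g$, as in Angrist and Lavy (2009), and $y_g=y_g(0)+d_g\tau_g$ for a vector of pupil effects $\tau_g$. Model A holds if schools are assigned independently with probabilities that are linear in the controls. The target is
$$\beta=\frac{\sum_g\operatorname{Var}(d_g)\,\mathbf 1'M_{gg}\tau_g}{\sum_g\operatorname{Var}(d_g)\,\mathbf 1'M_{gg}\mathbf 1}.$$
Theorem 3.4 does not need the linear probability model for the outcome to be correct. If schools are randomized within pairs, the pair is the cluster and the pair effects are removed first.

### 5.2 Instruments with Rich Covariates

Consider singleton clusters, a binary instrument and treatment, and the usual exclusion and monotonicity conditions. In Model A the target averages complier effects with weights $M_{ii}\operatorname{Var}(z_i)$. Neither the first stage nor the reduced form has to be linear.

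Model A is also preserved when $e_g$ is replaced by $M_{gg}^{-1}e_g$. Applying the results to this vector removes leverage from the weights.

## 6 Conclusion

Under Assumptions 1–4, one standard error carries both classical justifications for clustering into regressions with many controls. Cluster leverage bounded by a constant below one third always delivers the design condition, and no method attains the same guarantees for all designs at one third.

The result has limits. In Model P alone, our design and moment conditions are stronger than those of Ng (2022). Like LCOC, our estimator can be negative in finite samples, and its precision depends on the level of the outcome. The lower bound uses clusters of size two and does not determine the threshold for singleton clusters.

## A Proofs of Results

### A.1 Proof of Theorem 2.1 and the Table

*Example 1.* Here $\hat e_i=w_i^2-2/3$, $\operatorname{Var}(z_i)=1/4-w_i^2/16$ and $H_{ij}=O(1/n)$. Hence $\mathrm E\hat v_i^2=\operatorname{Var}(z_i)+O(1/n)$, and
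$$\frac{\sigma^2}n=\frac1{72}+\frac1{27}=\frac{11}{216},\qquad \frac{\mathrm E\hat\sigma^2_{\rm LCOC}}n\to\frac{c+1}{24}-\frac c{18}=\frac{9-3c}{216}.$$
The LZ and jackknife ratios tend to one. Since $\max_i|\hat v_i-V_i|=o_p(1)$, all three estimators also converge in probability. The Hadamard estimator is unbiased and equals $V'MDMV$ for a fixed $D$ with $\|D\|_F^2=O(n)$, so its variance is $O(n)$.

*Example 2.* Groups are i.i.d. and the four existing estimators add across groups, so consider one group. Write $(\mu_{gh})=I-\mathbf{11}'/s$, and let $K=(\mu_{gh}^2)=(1-2/s)I+\mathbf{11}'/s^2$. Then
$$\hat\sigma^2_{\rm H}=\sum_{i,j}(K^{-1})_{ij}(\hat v_i'\hat e_j)^2,\qquad \sigma^2=\frac2{s^2}\sum_{g<h}(\tau_g+\tau_h)^2=\frac{2(s-2)}s.$$

Expand $\hat\sigma^2_{\rm H}$ and $S^2$ as quadratic forms in $z$. The terms with both factors from one cluster agree. The matrices $C_g=\mathrm Ez_ge_g'=\tau_g\operatorname{diag}(1,-1)$ are traceless, so the other terms give
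$$\mathrm E\hat\sigma^2_{\rm H}-\sigma^2=\sum_{g\ne h}\big(u_{gh}'K^{-1}u_{gh}-s^{-2}\big)\operatorname{tr}(C_gC_h),\qquad u_{gh}=(\mu_{ig}\mu_{ih})_i.$$
The components of $u_{gh}$ along and orthogonal to $\mathbf 1$ have squared norms $s^{-3}$ and $2s^{-2}(1-2/s)$. The corresponding eigenvalues of $K$ are $1-1/s$ and $1-2/s$. The bracket is therefore $1/(s(s-1))$. Since $\sum_{g\ne h}\operatorname{tr}(C_gC_h)=-2s$, the bias is $-2/(s-1)$, which proves the theorem.

For $s=4$ we have $\sigma^2=1$. In each period $t$, $\operatorname{Var}(\hat v_{gt}\hat e_{gt})=5/32$ and $\operatorname{Cov}(\hat v_{gt}e_{gt},\hat v_{gt}\hat e_{gt})=3/32$. The periods are independent and their means cancel. This gives $5/4$, $20/9$ and $1$ for LZ, the jackknife and LCOC.

In the baseline, one group has $\sigma^2=6$, $\mathrm E\hat\sigma^2_{\rm LZ}=9/2$ and $\mathrm E\hat\sigma^2_{\rm JK}=8$, and Model P holds given $z$. A ratio $r$ gives the rejection rate $2\Phi(-q\sqrt r)$. The last column follows from Theorems 3.3, 3.4 and 3.6. ∎

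### A.2 Proof of Theorem 3.1

For a function of independent variables, let $\Delta_j$ be its change when variable $j$ is replaced by an independent copy. The Efron–Stein inequality states that $\operatorname{Var}(T)\le\frac12\sum_j\mathrm E(\Delta_jT)^2$. For a vector $\xi$, let $\nabla\xi$ be the matrix with columns $\Delta_j\xi$.

**Lemma A.1.** Let $\xi,\eta\in\mathbb R^G$ be functions of $G$ independent variables. Suppose $\max(|\xi|/\sqrt G,\|\nabla\xi\|)\le L_1$ and $\max(|\eta|/\sqrt G,\|\nabla\eta\|)\le L_2$. Then $\operatorname{Var}(\xi'\eta)\le5G\,\mathrm E(L_1^2L_2^2)$.

*Proof.* The vector of changes in $\xi'\eta$ is $(\nabla\xi)'\eta+(\nabla\eta)'\xi+(\Delta_j\xi'\Delta_j\eta)_j$. Its norm is at most $3\sqrt GL_1L_2$. Apply Efron–Stein. ∎

Take three independent copies of the sample. Let $a$ be the sum of $\mathrm E\hat a$ and the four values of $\hat a$, and define $b$ likewise. Then $\mathrm Ea^4b^4\le CA^4$. Let $d_j,f_j\in\mathbb R^n$ be the changes in $z,e$ when cluster $j$ is taken from the first copy. These vectors are supported on cluster $j$, with $|d_j|\le a$ and $|f_j|\le b$.

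We use Stein's method in the manner of Chatterjee (2008). Each term of $S$ involves at most two clusters, so its Hoeffding decomposition is $S-\mathrm ES=S_1+S_2$. Put $\tilde S=S_1+S_2/2$. If $\mathrm E_j$ integrates out cluster $j$, then $\sum_j(\tilde S-\mathrm E_j\tilde S)=S-\mathrm ES$. Hence, for Lipschitz $\varphi$,
$$\mathrm E[(S-\mathrm ES)\varphi(S)]=\tfrac12\sum_j\mathrm E[\Delta_j\tilde S\,\Delta_j\varphi(S)].$$
In particular, $\Gamma=\frac12\sum_j\Delta_jS\,\Delta_j\tilde S$ has mean $\sigma^2$.

For a 1-Lipschitz test function, the solution of Stein's equation has first and second derivatives bounded by 1 and 2 (Chen, Goldstein and Shao, 2011, Lemma 2.4). Taylor's formula therefore bounds the Wasserstein distance by
$$\frac{\sqrt{\operatorname{Var}\Gamma}}{\sigma^2}+\frac1{2\sigma^3}\sum_j\mathrm E\big[(\Delta_jS)^2|\Delta_j\tilde S|\big].\tag{2}$$

Write
$$\zeta_j=\Delta_jS=d_j'Me+z'Mf_j+d_j'Mf_j.$$
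Let $\zeta_j^\circ=\Delta_jS_1$, which is the conditional mean of $\zeta_j$ given cluster $j$ and its copy. Both are bounded by $Cab$. Also $\sum_j\mathrm E(\Delta_j\tilde S)^2\le2\sigma^2$. By Cauchy–Schwarz, the second term of (2) is at most $C\sqrt GA^2/\sigma^2$.

For the first term, $\Gamma=\zeta'(\zeta+\zeta^\circ)/4$. Treat each cluster together with its first copy as one variable, and resample it from the other two copies. Resampling variable $l$ changes $z,e$ by vectors $d_l^*,f_l^*$ supported on cluster $l$. For $j\ne l$, it changes $\zeta_j$ by $d_j'Mf_l^*+f_j'Md_l^*$.

The matrix with these entries for all $j,l$ has norm at most $2ab$, because the supports are disjoint and $\|M\|\le1$. It differs from $\nabla\zeta$ by a diagonal matrix of norm at most $Cab$. The matrix $\nabla\zeta^\circ$ is diagonal and has the same bound. Lemma A.1 gives $\operatorname{Var}\Gamma\le CGA^4$. ∎

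### A.3 Proof of Theorem 3.3

By construction, $B^{(g)}$ is symmetric, annihilates $W$, and vanishes on the rows and columns of cluster $g$. Also $B^{(g)}_{hh}=M_{hh}$ for $h\ne g$. Since $\sum_ge_g'\hat v_g=S$, equation (1) gives
$$S^2-\hat\sigma^2=\sum_ge_g'M_g(zz'-\hat\Psi^{(g)})B^{(g)}e.\tag{3}$$

In Model P, $z$ is fixed, while $B^{(g)}e$ has mean zero and is independent of $e_g$. Every term of (3) has mean zero, and $\mathrm ES^2=\sigma^2$.

In Model A we may replace $z$ by $V$ in (3). Let $V^{(g)}$ be $V$ with block $g$ set to zero, and put $R^{(g)}=V^{(g)}V^{(g)\prime}-\hat\Psi^{(g)}$. Term $g$ of (3) equals
$$(e_g'M_{gg}V_g)(V'B^{(g)}e)+e_g'M_gR^{(g)}B^{(g)}e.$$
The first product has independent factors, with means $\theta_g$ and $\sum_{h\ne g}\theta_h$.

The linear map $X\mapsto X-\mathcal K_g^{-1}\operatorname{bd}(M^{(g)}XM^{(g)})$ vanishes on $\mathcal D_g$. Each entry of $R^{(g)}B^{(g)}e$ is therefore a fixed linear combination of products $V_iV_je_l$, with $i,j,l$ outside cluster $g$ and $i,j$ in different clusters. At least one of $V_i,V_j$ is independent of the other two factors, so these products have mean zero. They are also independent of $e_g$. Thus
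$$\mathrm E\hat\sigma^2=\sigma^2+\Big(\sum_g\theta_g\Big)^2-\sum_{g\ne h}\theta_g\theta_h=\sigma^2+\sum_g\theta_g^2.\qquad∎$$

### A.4 Proofs of Theorem 3.4 and Corollary 3.5

#### A.4.1 Notation and Lemmas

Constants $C$ now depend on a lower bound for $\kappa$. Put
$$\|v\|_\infty=\max_g|v_g|,\qquad [v]=\|Mv\|_\infty,\qquad \|v\|_*=\max(\|v\|_\infty,[v]).$$
We repeatedly use $\sum_h\|M_{gh}\|^2\le\operatorname{tr}M_{gg}\le m$.

For a unit vector $u$ supported on cluster $g$, and any $h\ne g$, we have $\kappa\le(u'M^{(h)}u)^2\le(u'Mu)^2$. Hence $M_{gg}\succeq\sqrt\kappa I$. Next,
$$\|MDM\|_F^2\ge\|M^{(g)}DM^{(g)}\|_F^2\ge\kappa\|D_{-g}\|_F^2.$$
Choosing $g$ to be the smallest block of $D$ gives $\mathcal K\succeq\kappa/2$. Finally, define
$$Q_g=M_{gg}^{-1}M_g,\qquad P_g=M_g'Q_g.$$
Then $\|Q_g\|\le C$, and $P_g=M-M^{(g)}$ is a projection of rank at most $m$.

**Lemma A.2.** Let $F^{(g)}=M-B^{(g)}$. For $t\in\mathbb R^G$ and $v\in\mathbb R^n$,
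$$\text{(a)}\quad\Big|\sum_gt_gF^{(g)}v\Big|\le Cm|t|[v],\qquad\text{(b)}\quad\sum_g|F^{(g)}v|^2\le Cm^2|v|^2.$$

*Proof.* Put $\Lambda^{(g)}=\mathcal K_g^{-1}\operatorname{bd}(P_g)_{-g}$. Then $\|\Lambda^{(g)}\|_F\le C\sqrt m$ and $B^{(g)}=M^{(g)}(I+\Lambda^{(g)})M^{(g)}$. Define a matrix $L$ by
$$L_{gg}=\tfrac12Q_g(I-\Lambda^{(g)})Q_g',\qquad L_{gh}=M_{gg}^{-1}M_{gh}\Lambda^{(g)}_{hh}\quad(h\ne g).$$
Let $I_g$ be the coordinate projection on cluster $g$. Expanding $M^{(g)}=M-P_g$ gives
$$F^{(g)}=M\big(-\Lambda^{(g)}+I_gL+L'I_g\big)M.\tag{4}$$

Outside block $g$, the row $L_g$ equals $Q_g\Lambda^{(g)}$. Hence $\|L_g\|_F\le C\sqrt m$ and $|L_gw|\le C\sqrt m\|w\|_\infty$. Also $\|L\|\le Cm$, because
$$\sum_{g\ne h}|u_g|\|M_{gh}\|\|\Lambda^{(g)}_{hh}\||w_h|\le\Big(\sum_g|u_g|^2\|\Lambda^{(g)}\|_F^2\Big)^{1/2}\Big(\sum_{g,h}\|M_{gh}\|^2|w_h|^2\Big)^{1/2}\le Cm|u||w|.$$

Let $\Lambda(t)=\sum_gt_g\Lambda^{(g)}$ and $D_t=\sum_gt_gI_g$. The only nonzero diagonal block of $F^{(g)}$ is $M_{gg}$. Taking block diagonals in (4) gives
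$$\mathcal K\Lambda(t)=\operatorname{bd}\big(M(D_tL+L'D_t)M\big)-D_t\operatorname{bd}(M).$$
It follows that
$$\|\Lambda(t)\|_F\le C\sqrt m\,|t|.\tag{5}$$

Put $w=Mv$. Each of $\Lambda(t)w$, $D_tLw$ and $L'D_tw$ has norm at most $Cm|t|\|w\|_\infty$. This proves (a).

For an observation $i$ in cluster $h$, duality and (5) give $\sum_g(\Lambda^{(g)}w)_i^2\le Cm|w_h|^2$. Summing over $i$ gives $\sum_g|\Lambda^{(g)}w|^2\le Cm^2|w|^2$. The sums $\sum_g|L_gw|^2$ and $\sum_g|L_g'w_g|^2$ have the same bound. This proves (b). ∎

For vectors $z,\tilde z,e,\tilde e$, let $X=(z\tilde z'+\tilde zz')/2$ and define
$$T(z,\tilde z;e,\tilde e)=\sum_ge_g'M_g\big[\mathcal K_g^{-1}\operatorname{bd}(M^{(g)}XM^{(g)})\big]B^{(g)}\tilde e.$$
This form is linear in each argument and symmetric in the first two.

**Lemma A.3.** Put $\rho=|Mz|[\tilde z]$ and $\rho'=\min(|e|\|\tilde e\|_*,\|e\|_*|\tilde e|)$. Then
$$|T(z,\tilde z;e,\tilde e)|\le Cm^{3/2}\rho\rho'.\tag{6}$$
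If $d$ and $f$ are supported on one cluster, then
$$|T(d,d;e,e)|\le Cm|d|^2\|e\|_*^2,\qquad T(z,z;f,f)=0.\tag{7}$$

*Proof.* Let $\Psi=\mathcal K^{-1}\operatorname{bd}(MXM)$, so that $\|\Psi\|_F\le C\rho$. The matrix $N=M(X-\Psi)M$ has zero diagonal blocks. Put
$$\Xi^{(g)}=\mathcal K_g^{-1}\operatorname{bd}(M^{(g)}XM^{(g)})-\Psi_{-g}.$$
Since $N_{gg}=0$, we have $P_gNP_g=0$, and so
$$\mathcal K_g\Xi^{(g)}=\operatorname{bd}(M^{(g)}NM^{(g)})=-\operatorname{bd}(P_gN+NP_g).$$
Block $(h,h)$ of $P_gN$ is $M_{hg}M_{gg}^{-1}N_{gh}$. Moreover,
$$\|N_{gh}\|_F\le\big(|(Mz)_g|+|(Mz)_h|\big)[\tilde z]+\|(M\Psi M)_{gh}\|_F.$$
Therefore
$$\sum_g\|\Xi^{(g)}\|_F^2\le C\sum_{g,h}\|M_{gh}\|^2\|N_{gh}\|_F^2\le Cm\rho^2.$$

Because $\Psi_{-g}B^{(g)}=\Psi B^{(g)}$,
$$T=e'M\Psi M\tilde e-\sum_ge_g'M_g\Psi F^{(g)}\tilde e+\sum_ge_g'M_g\Xi^{(g)}B^{(g)}\tilde e.$$
The first term is at most $\|\Psi\|_F\rho'$ in absolute value. The two parts of Lemma A.2 give
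$$r^2:=\sum_g|e_g|^2|F^{(g)}\tilde e|^2\le Cm^2\rho'^2.$$
The second term is thus at most $\|M\Psi\|_F\,r\le Cm\rho\rho'$. By Cauchy–Schwarz, the third is at most
$$\Big(\sum_g\|\Xi^{(g)}\|_F^2\Big)^{1/2}\Big(\sum_{g,h}|e_g|^2\|M_{gh}\|^2|(B^{(g)}\tilde e)_h|^2\Big)^{1/2}.$$
Using $B^{(g)}=M-F^{(g)}$, the last sum is at most $2m\rho'^2+2r^2$. This proves (6).

If $d$ is supported on one cluster, then $dd'\in\mathcal D$. Hence, with $t_g=e_g'M_gd$,
$$T(d,d;e,e)=\sum_gt_g\,d'B^{(g)}e=(d'Me)^2-d'\sum_gt_gF^{(g)}e.$$
Since $|t|\le\|e\|_\infty|d|$, Lemma A.2(a) gives the first part of (7). If $f$ is supported on cluster $j$, only $g=j$ contributes to $T(z,z;f,f)$, and $B^{(j)}f=0$. ∎

#### A.4.2 Main Proof

Write
$$\hat\sigma^2=\xi'\eta+T(z,z;e,e),\qquad \xi_g(z,e)=e_g'M_gz,\quad \eta_g(z,e)=z'F^{(g)}e.$$
Use $a,b,d_j,f_j$ from Section A.2. For a unit vector $t$, put $d(t)=\sum_jt_jd_j$ and $f(t)=\sum_jt_jf_j$. Then $|d(t)|\le a$ and $|f(t)|\le b$.

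*First term.* Since $F^{(g)}=MF^{(g)}M$ is symmetric, Lemma A.2(a) gives
$$|\eta(z,e)|\le Cm\min\big(|Mz|[e],\,[z]|Me|\big).\tag{8}$$
In particular, $|\eta|\le Cm\sqrt Gab$. The diagonal blocks of $F^{(g)}$ give
$$(\nabla\eta)t=\eta(d(t),e)+\eta(z,f(t))+(t_gd_g'Mf_g)_g.$$
Hence $\|\nabla\eta\|\le Cmab$. The same identity holds for $\xi$ and gives $\|\nabla\xi\|\le3ab$, while $|\xi|\le\sqrt Gab$. By Lemma A.1, $\operatorname{Var}(\xi'\eta)\le Cm^2GA^4$.

*Second term.* Expand $\Delta_jT$ multilinearly in $d_j$ and $f_j$. By (6),
$$\sum_jT(d_j,z;e,e)^2=\sup_{|t|=1}T(d(t),z;e,e)^2\le Cm^3Ga^4b^4.$$
The other terms with a single increment have the same bound, by the same argument.

A term containing both a $d_j$ and an $f_j$ is at most $Cm^{3/2}a^2b^2$ in absolute value. This follows from (6) with the Euclidean norms placed on those increments, since $[d_j]\le a$ and $\|f_j\|_*\le b$. The two remaining terms are covered by (7). Thus $\sum_j(\Delta_jT)^2\le Cm^3Ga^4b^4$, and Efron–Stein completes the variance bound.

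Theorem 3.3, Assumption 4 and Chebyshev's inequality now give $\hat\sigma^2/\sigma^2=1+\nu+o_p(1)$. The coverage formula follows from Theorem 3.1 and the uniform continuity of $u\mapsto\Phi(q\sqrt u)$ on $[0,\infty)$. ∎

*Proof of Corollary 3.5.* The conditions imply Assumption 4 and $\hat\beta-\beta=O_p(G^{-1/2})$. Hence $\delta=|\hat\beta-\beta|\,\|x\|_*=o_p(G^{-3/8})$. By (6) and (8), replacing $\beta$ with $\hat\beta$ changes $\hat\sigma^2$ by at most $CG\hat a^2(\hat b+\delta)\delta=o_p(G)$. Theorem 3.4 gives the result. ∎

### A.5 Proof of Theorem 3.6

(i) The projection $\Pi=I-M^{(g)}$ has blocks $\Pi_{hh}=H_{hh}+H_{hg}M_{gg}^{-1}H_{gh}$ for $h\ne g$. Since $\|H_{gh}\|^2\le\|H_{gg}\|\|H_{hh}\|$, these blocks have norm at most $\bar h/(1-\bar h)$. For $D\in\mathcal D_g$,
$$\|M^{(g)}DM^{(g)}\|_F^2=\|D\|_F^2-2\operatorname{tr}(D^2\Pi)+\|\Pi D\Pi\|_F^2\ge\frac{1-3\bar h}{1-\bar h}\|D\|_F^2.$$
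The same calculation with $\Pi=H$ gives $\mathcal K\succeq1-2\bar h$ for any design.

(ii) Testing $\mathcal K$ on rank-one blocks gives $M_{gg}\succeq\sqrt{\kappa_0}I$. For $D\in\mathcal D_g$,
$$\|MDM-M^{(g)}DM^{(g)}\|_F\le2\|DP_g\|_F=2\|DM_g'M_{gg}^{-1/2}\|_F\le2\kappa_0^{-1/4}\max_{h\ne g}\|H_{gh}\|\,\|D\|_F.$$

(iii) Let $d=n-k$. By rotation invariance, $M$ has the law of the projection onto the columns of a standard Gaussian $n\times d$ matrix $U$. Then $\|MDM\|_F\ge\|U'DU\|_F/\|U\|^2$, and $\|U\|^2\le9n$ with probability tending to one.

Choose an orthonormal basis $(D_r)$ of $\mathcal D$, with each element supported on one cluster. It has $O(n)$ elements. Let $X_r$ be the traceless part of $U'D_rU$. Each $X_r$ is centered, with covariance $2\,\mathrm{Id}$ on the traceless symmetric matrices. Those from different clusters are independent. Since $\max_g\|U_gU_g'/d-I\|=o_p(1)$, the within-cluster part of their Gram matrix is $d^2(I+o_p(1))$ in operator norm.

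Let $\mathcal O$ be the rest of the Gram matrix, and expand $\mathrm E\operatorname{tr}\mathcal O^4$. A term with four distinct clusters is $O(d^2)$. There are $O(n^3)$ other terms. Each is $O(d^4)$ by Hölder's inequality and Gaussian hypercontractivity, because the entries have degree four and second moment $O(d^2)$. Hence $\|\mathcal O\|=O_p(n^{7/4})=o_p(d^2)$. It follows that $\kappa_0\ge d^2/(162n^2)$ with probability tending to one.

The off-diagonal part of a row of $M$ has uniformly distributed direction and length at most one. So $\mathrm EM_{ij}^6=O(n^{-3})$ for $i\ne j$, and a union bound gives $\max_{i\ne j}|M_{ij}|=o_p(1)$. Apply (ii). ∎

### A.6 Proof of Theorem 3.7

*The design.* There are arbitrarily large connected simple 3-regular graphs whose second largest adjacency eigenvalue is at most $2\sqrt2$ (Marcus, Spielman and Srivastava, 2015). Let the observations be the incidences between vertices and edges. Each edge is a cluster, and the controls are the vertex dummies. Then $H$ averages the three observations at a vertex, and $H_{gg}=I/3$.

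Let $i,j,l$ be the observations at one vertex, and let $\delta_i$ denote a coordinate vector. Since $M(\delta_i+\delta_j+\delta_l)=0$,
$$M(\delta_i\delta_j'+\delta_j\delta_i')M=M(\delta_l\delta_l'-\delta_i\delta_i'-\delta_j\delta_j')M.\tag{9}$$

**Proof of (i).** Let $J$ average within clusters. Lift a function $f$ on the vertices to a vector $\tilde f$ on the observations. Then $|\tilde f|^2=3|f|^2$ and $|J\tilde f|^2=(3|f|^2+f'\mathcal Af)/2$, where $\mathcal A$ is the adjacency matrix. On $\mathbf 1^\perp$, which both projections preserve,
$$\|H+J\|\le1+\|JH\|\le1+\sqrt{(3+2\sqrt2)/6}<1.99.$$
Define
$$\Omega_0=1.99I-H-J,\qquad \Omega=\Omega_0+0.01\,\mathbf{11}'/n.$$
Then $\Omega\succeq0$ and $\Omega\mathbf 1=0$.

For $y\in\{-1,1\}^n$, let $Y=\operatorname{diag}(y)$. The only entries of $I+Y\Omega_0Y$ that link different clusters are $-y_iy_j/3$, for $i,j$ at a common vertex. Use (9) to replace them by diagonal entries. This gives $\Psi(y)\in\mathcal D$ with
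$$M\Psi(y)M=M(I+Y\Omega_0Y)M.\tag{10}$$
The matrix $\Psi(y)$ equals $(2.99-1/3)I-YJY$ plus a diagonal matrix of norm at most one. Hence $\frac12I\preceq\Psi(y)\preceq4I$.

The two classes are as follows, with $\pi$ ranging over $\operatorname{col}(W)$.

- In $\mathcal P_0$, $y\in\{-1,1\}^n$ is fixed with $|My|^2\ge n/2$, and $z\sim\mathcal N(\pi,\Psi(y))$.
- In $\mathcal P_1$, the $y_i$ are independent random signs and $z_i=\pi_i+c_iy_i+\varepsilon_i$, with independent standard normal $\varepsilon_i$. The fixed vector $c$ satisfies $\mathbf 1'c=0$ and $\max_i|c_i|\le3\sqrt{\log n}$.

In $\mathcal P_1$, the outcome given treatment follows a logit model with slope $2c_i$, and $\mathrm ES=\frac23\mathbf 1'c=0$. Both classes have independent clusters, $\sigma^2\ge n/4$ and $A=O(\sqrt{\log n})$. So Assumptions 1, 2 and 4 hold. Also $\mathcal K\succeq1/3$, so on $\mathcal P_0$ the Hadamard estimator is an unbiased Gaussian quadratic form with variance $O(n)$.

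Now mix over the parameters. In the first class draw $y$ uniformly, and in the second draw $c\sim\mathcal N(0,\Omega)$. The restrictions defining the classes hold with probability tending to one. In both, draw $\pi\sim\mathcal N(0,n^2H)$ independently.

We have $z=\pi+HV+MV$. Deleting $HV$ changes either mixture by at most $\mathrm E|HV|/n=O(n^{-1/2})$ in total variation. Call the resulting laws $\mathbb Q_0$ and $\mathbb Q_1$. Under both, $y$ is uniform. By (10), given $y$, they can be represented as
$$\mathbb Q_0:\ z=\pi+Mu,\qquad\quad \mathbb Q_1:\ z=\pi+M(u+ty/\sqrt n),$$
where $\pi$, $u\sim\mathcal N(0,\Psi(y))$ and $t\sim\mathcal N(0,0.01)$ are independent.

For fixed $t$, the likelihood ratio for the shift of $u$ has second moment at most $\exp(2t^2)$. By Cauchy–Schwarz, every event $\mathcal E$ satisfies
$$\mathbb Q_1(\mathcal E)\le\mathrm E[\exp(t^2)]\,\mathbb Q_0(\mathcal E)^{1/2}\le2\,\mathbb Q_0(\mathcal E)^{1/2}.\tag{11}$$

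Put $\sigma^2(y)=y'M\Psi(y)My\le4|My|^2$. By hypothesis, $\phi$ agrees with $1\{|S|>q\sigma(y)\}$ with $\mathbb Q_0$-probability tending to one. By (11), the same holds under $\mathbb Q_1$. Under $\mathbb Q_1$, however,
$$S\mid y\sim\mathcal N\big(0,\ \sigma^2(y)+0.01|My|^4/n\big).$$
When $|My|^2\ge n/2$, this variance is at least $(1+1/800)\sigma^2(y)$. Therefore
$$\liminf\mathbb Q_1(\phi=1)\ge2\Phi\big(-q/\sqrt{1+1/800}\big)>\alpha.$$
Up to $o(1)$, $\mathbb Q_1(\phi=1)$ is an average of rejection probabilities over $\mathcal P_1$. This proves the claim for tests. The claim for variance estimators follows because $S/\sigma$ is standard normal on $\mathcal P_0$.

**Proof of (ii).** Let $R=S^2-\tilde\sigma^2$, so that $\mathrm ER\le(\mathrm ES)^2$ throughout Model A. For fixed $y$, let $\psi_y(p)$ be the mean of $R$ when the $z_i$ are independent Bernoulli$(p_i)$. This multilinear polynomial vanishes on $\operatorname{col}(W)\cap(0,1)^n$.

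Fix $\pi$ in that set. Start from independent variables with $\mathrm Ez_i=\pi_i$ and $\mathrm Ey_i=\mu_i\in(-1,1)$. For small $t$, multiply their law by the density
$$\prod_g\Big(1+2\sum_{i\in g}t_i(z_i-\pi_i)(y_i-\mu_i)\Big).\tag{12}$$
This preserves Model A and the independence of clusters.

Since $\mathrm ER=0$ at $t=0$ and $\mathrm ER\le O(|t|^2)$, the gradient of $\mathrm ER$ at zero vanishes. That is,
$$\mathrm E_\mu[(y_i-\mu_i)\,\partial_i\psi_y(\pi)]=0.$$
Differentiate in $\mu_j$ at $\mu=0$, for $j\ne i$, and put $\psi^{ij}(p)=\mathrm E_0[y_iy_j\psi_y(p)]$. We find that $\psi^{ij}$, $\partial_i\psi^{ij}$ and, by symmetry, $\partial_j\psi^{ij}$ all vanish on $\operatorname{col}(W)$.

Let $i,j,l$ share a vertex. The derivative $\partial_i+\partial_j+\partial_l$ is tangent to $\operatorname{col}(W)$, so $\partial_l\psi^{ij}$ also vanishes there. Apply this tangential derivative to the three first partial derivatives. By multilinearity,
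$$(\partial_{ij}+\partial_{il})\psi^{ij}=(\partial_{ij}+\partial_{jl})\psi^{ij}=(\partial_{il}+\partial_{jl})\psi^{ij}=0$$
on $\operatorname{col}(W)$. Hence $\partial_{ij}\psi^{ij}=0$ there.

Now take $\pi=\mathbf 1/2$ and $\mu=0$, and let $\chi_i=(2z_i-1)y_i$. Define $\Theta_{ij}=\mathrm E[R\chi_i\chi_j]$ for $i,j$ in different clusters, and $\Theta_{ij}=0$ otherwise. The previous paragraph shows that $\Theta_{ij}=0$ also when $i,j$ share a vertex. Under (12),
$$\mathrm ES=\mathbf 1't/3,\qquad \mathrm ER=t'\Theta t/2+O(|t|^3).$$
Therefore $\frac29\mathbf{11}'-\Theta$ is positive semidefinite.

Write this matrix as a Gram matrix. Its diagonal entries equal $2/9$, as do its entries for observations that share a cluster or a vertex. Such observations are therefore represented by the same vector. The graph is connected, so all the vectors coincide and $\Theta=0$.

For each of the $n(n-2)/2$ pairs $i,j$ in different clusters, it follows that
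$$\mathrm E[\tilde\sigma^2\chi_i\chi_j]=\mathrm E[S^2\chi_i\chi_j]=\tfrac12(M_{ii}M_{jj}+M_{ij}^2)\ge\tfrac29.$$
The products $\chi_i\chi_j$ are centered and orthonormal, so Bessel's inequality gives $\operatorname{Var}(\tilde\sigma^2)\ge2n(n-2)/81$. Since $\sigma^2=\operatorname{tr}(M)/4=n/6$, the result follows. ∎
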